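\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\B}{B_\star}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\MR}{\mathfrak{R}_K}
\newcommand{\MF}{\mathfrak{R}^{\mathrm{full}}_K}
\newcommand{\wt}{\widetilde}
\newcommand{\rt}{\mathrm{root}}

\title{The Easiest Dynamics for Stochastic Shortest Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the optimal expected cost $\B$ is at most $1$, the minimax regret of Stochastic Shortest Path is $\wt\Theta(\sqrt{\B|S||A|K})$, and this rate is due entirely to the unknown costs.
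We fix the dynamics, keep the costs worst-case, and ask how far the rate can drop.
We consider deterministic acyclic dynamics in which every state is reachable, and let $W$ be the number of episodes needed to try every state-action pair once.
All such dynamics force regret $\Omega(\sqrt{\B|S||A|K/W})$, even on an agent who is shown every cost after every episode.
Our main result is that, for every $\epsilon>0$ and large $K$, this bound is attained up to a factor $O(W^\epsilon)$ by an agent who sees only the costs she pays, on dynamics of size polynomial in $W$.
On these dynamics exploration is almost free.
The proof combines a recursive reduction with a procedure that values a $d$-step optimal stopping problem while inspecting only $O(\log^3 d)$ payoffs along any history.
\end{abstract}

\section{Introduction}

In the stochastic shortest path (SSP) problem an agent pays for each step until she arrives at a goal state.
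In the online version she repeats the trip for $K$ episodes without knowing the model.
Following \citet{tarbouriech20} and \citet{rosenberg20}, \citet{cohen21} showed that with random and unknown costs the minimax regret is $\wt\Theta(\sqrt{(\B^2+\B)|S||A|K})$.
Here $S$ and $A$ are the state and action spaces, and $\B$ bounds the optimal expected cost from any state.

For $\B\le1$, learning the transitions plays no part in this rate.
Indeed, in the hard instance of \citet{cohen21} every action leads straight to the goal.
The transition function is thus a free parameter, and their work identifies its worst value.
We ask about its best value.
\begin{quote}
\emph{If the dynamics are fixed and only the costs are worst-case, how small can the minimax regret be?}
\end{quote}
To exclude cheap answers, such as states that are hardly ever reached, we consider \emph{maps}: deterministic acyclic dynamics in which every state is reachable.
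The \emph{width} $W$ of a map is the number of episodes needed to try every state-action pair once.

One might expect all maps to be about equally hard.
Every state offers a real choice, and on any map the costs can be set so that all routes nearly tie.
If the map splits into $W$ edge-disjoint routes of equal length, then an average pair is sampled $K/W$ times.
Its cost is then known $\sqrt W$ times less accurately than if all costs were revealed in every episode, and the usual regret analyses pay this factor in full.

We show that almost none of it has to be paid.
There are maps of size polynomial in $W$ on which the regret is $O(W^{\epsilon}\sqrt{\B|S||A|K/W})$ for all cost distributions and large $K$.
We also show that no map allows regret of smaller order than $\sqrt{\B|S||A|K/W}$, even if all costs are revealed.
Hence the largest saving that a map can offer is $W^{1/2-o(1)}$.
We know of no earlier bound that improves on $\sqrt{\B|S||A|K}$ for our maps by more than logarithmic factors.

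The saving comes from estimating the value of a part of the map without accurately estimating most of its costs.
We construct a gadget of width $d$ whose shortest path is the value of an optimal stopping problem.
Given rough estimates of all its edges, this value can be found accurately by measuring only $O(\log^3d)$ routes.
A black-box reduction then substitutes the gadget into itself.
It shows that the savings of the levels multiply, while the regret overheads of the levels only add.

\subsection{Additional related work}

\textbf{Regret minimization in SSP.}
\citet{tarbouriech21} and \citet{chen21} attain the minimax rate with less prior knowledge or with other algorithmic advantages, and \citet{xu26} attain it by optimistic posterior sampling.
These guarantees are worst-case over the dynamics.

\textbf{Semi-bandit shortest paths.}
Learning on a known map is a combinatorial semi-bandit problem \citep{gyorgy07,kveton15}.
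The log-barrier method of \citet{wei18} gives $\wt O(\sqrt{\B|S||A|K})$ on every map for large $K$.
\citet{talebi18} study logarithmic regret for fixed costs.
\citet{wagenmaker21} give bounds in terms of Gaussian widths, and show that optimism can be suboptimal for fixed costs.

\textbf{Estimating versus learning.}
Functionals can be easier to estimate than the underlying parameters \citep{lepski99,cai11}, and this includes optimal values \citep{kong20}.
Closest in spirit is the work of \citet{maiti26}.
They use Euclidean norm estimation to obtain a polynomial advantage of adaptive over non-adaptive best-arm identification in linear bandits.
Subsampling inside a recursive dynamic program appears in \citet{andoni10}.

\textbf{Nested simulation.}
Our stopping procedure draws on sparse sampling \citep{kearns02}, on nested simulation for optimal stopping \citep{kolodko06,goldberg18}, and on the linearization of entropy-regularized Bellman equations \citep{grill19}.
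Those works limit the total work.
We allow an enormous number of samples, and instead limit the number of payoffs inspected along each history.

\section{Preliminaries and main results}

An SSP instance has a finite state space $S$, an action space $A$ with $|A|\ge2$, an initial state $\sinit$ and a goal $g\notin S$.
Each time the agent plays $a$ in $s$, she pays and observes a fresh independent sample from an unknown distribution on $[0,1]$ with mean $c(s,a)$.
We write $J^\star(s)$ for the optimal expected cost of reaching $g$ from $s$, and $\B$ for an upper bound on $\max_sJ^\star(s)$.
The regret $R_K$ is the total cost of $K$ episodes minus $KJ^\star(\sinit)$.
Logarithms are natural unless marked otherwise.

\textbf{Networks.}
A \emph{network} is a finite directed acyclic multigraph with a source and a sink, in which every edge lies on a source--sink path.
The word \emph{path} always refers to a source--sink path, and a \emph{subnetwork} is a nonempty union of paths.
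The \emph{width} is the least number of paths that cover all edges.
For edge weights $x\ge0$ we write $x(p)=\sum_{e\in p}x_e$.
We measure errors on the square-root scale, where the triangle inequality gives
\begin{equation}\label{eq:root}
\bigl|\sqrt{x(p)}-\sqrt{y(p)}\bigr|^2\le\sum_{e\in p}\bigl(\sqrt{x_e}-\sqrt{y_e}\bigr)^2 .
\end{equation}

\textbf{Maps.}
A \emph{map} is a deterministic transition function whose state-action pairs are the edges of a network from $\sinit$ to $g$.
Its width is denoted by $W$.
If $p_k$ is the path of episode $k$, then $\E[R_K]=\sum_k\E[c(p_k)-J^\star(\sinit)]$, and every summand is nonnegative.
For a fixed and known map, $\MR$ is the minimax expected regret over all cost distributions with $\max_sJ^\star(s)\le\B$.
We define $\MF\le\MR$ in the same way, except that in each episode a cost is drawn for every pair and all of them are shown when the episode ends.

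\subsection{Summary of our results}

By \citet[Theorem 2.2]{cohen21}, every map has $\MR=\wt O(\sqrt{\B|S||A|K})$ for $\B\le1$ and large $K$.
Our main theorem removes almost a factor $\sqrt W$ on suitable maps.
It follows from the reduction of Section~\ref{sec:reduction}, which is analyzed in Section~\ref{sec:analysis}, and the gadget of Section~\ref{sec:gadget}.

\begin{theorem}\label{thm:upper}
For every $\epsilon\in(0,\frac12)$ there is a constant $C_\epsilon$ with the following property.
For all $W_0\ge2$ and $S_0\ge W_0^{C_\epsilon}$ there is a map with $|A|=2$, $S_0\le|S|\le2S_0$ and $W_0\le W\le C_\epsilon W_0$, and an algorithm that, given $K$, guarantees for all cost distributions
\[
\E[R_K]\le C_\epsilon W^{\epsilon}\sqrt{\frac{\B|S||A|K}{W}}+|S|^2K^{1/4}.
\]
\end{theorem}

The first term dominates once $K\ge|S|^8/\B^2$.
In Appendix~\ref{app:lower} we prove that it cannot be improved, apart from the factor $C_\epsilon W^\epsilon$, on any map.

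\begin{theorem}\label{thm:lower}
Let $0<\B\le1$ and $K\ge10^4|S|^2|A|^2/\B$.
\begin{enumerate}[label=(\roman*),nosep]
\item Every map has $\MR\ge\MF\ge10^{-3}\sqrt{\B|S||A|K/W}$.
\item Every map has $\MR\ge\frac1{23}\sqrt{\B WK}$.
\item For all $W\ge2$ and $H\ge1$, some map of width $W$ with $|A|=2$ and $|S|=H(W-1)$ has $\MR\ge\frac1{32}\sqrt{\B|S||A|K}$.
\end{enumerate}
\end{theorem}

\begin{remark}
On the maps of Theorem~\ref{thm:upper}, an episode reveals at most a fraction $\lceil\log_2W\rceil/W$ of the costs.
Yet by (i), revealing all of them would reduce the minimax regret by a factor of only $O(W^\epsilon)$.
By (iii), large width alone does not produce this effect.
Two maps of the same width and nearly the same size can differ in minimax regret by a factor $\Omega(W^{1/2-\epsilon})$.
\end{remark}

\begin{remark}
The algorithm does not use $\B$, and knowledge of the map is a convenience.
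An agent who only knows that she faces some map can discover it by heading for an untried pair in each episode.
This takes at most $|S||A|$ episodes and costs at most $|S|^2|A|$.
\end{remark}

\begin{remark}
Taking $\epsilon=\frac14$ and $S_0=W_0^{C_\epsilon}$ gives maps with regret $O(|S|^{1/2-\gamma}\sqrt{\B K})$ for large $K$, where $\gamma>0$ is an absolute constant.
By (i) and (ii), no map goes below order $(|S||A|)^{1/4}\sqrt{\B K}$.
We determine the best exponent of $W$, but not the best exponent in terms of $|S|$ alone.
Part (ii) shows that Theorem~\ref{thm:upper} needs $|S|=\Omega(W^{2-2\epsilon})$.
Our $C_\epsilon$ is far larger than this requires, and the construction is not meant to be practical.
\end{remark}

\section{A black-box reduction from large networks to gadgets}\label{sec:reduction}

Throughout, $d$ is a power of two that exceeds a sufficiently large absolute constant, and
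\[
M=d^5,\qquad \rho=4^{d^3}.
\]
For networks $\Gamma$ and $G$, let $\Gamma[G]$ be the network obtained by replacing every edge of $\Gamma$ with its own copy of $G$.
The reduction turns a learner for $G$ into a learner for $\Gamma[G]$.
The learner must both have low regret and report the value of its network.

\begin{definition}\label{def:scout}
Let $\beta\ge\Lambda^2$, and let $G$ be a network whose paths have at most $\Lambda^2$ edges.
An \emph{$(n,\Lambda,\beta)$-scout} for $G$ takes an integer $T\ge1$, traverses $G$ exactly $nT$ times and outputs $\hat v\ge0$.
For all edge cost distributions on $[0,1]$, with $v$ the least expected cost of a path,
\begin{enumerate}[label=(\roman*),nosep]
\item $|\sqrt{\hat v}-\sqrt v|\le\Lambda/\sqrt T$ with probability at least $0.9$;
\item the expected regret is at most $n\bigl(\rho\Lambda\sqrt{vT}+\beta T^{1/4}\bigr)$.
\end{enumerate}
\end{definition}

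The outer network $\Gamma$ must allow a rough estimate of its value to be refined along few paths.

\begin{definition}\label{def:gadget}
A network $\Gamma$ is an \emph{$(\ell,t)$-gadget}, where $t\le d$ and $d\ell\le2^{d^3}$, if the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item Every path has $\ell$ edges, and every subnetwork is covered by $d$ of its own paths.
In particular, $\Gamma$ has at most $d\ell$ edges.
\item There is a randomized \emph{estimator} that receives a subnetwork $\Gamma'$, weights $y\ge0$ on it, and $\eta>0$.
It chooses $t$ paths of $\Gamma'$, then reads unknown weights $x\ge0$ on these paths, and outputs $\hat v\ge0$.
For every fixed $x$ with $|\sqrt{x_e}-\sqrt{y_e}|\le M\eta$ on $\Gamma'$, with probability at least $0.99$,
\[
\Bigl|\sqrt{\hat v}-\min_{p\subseteq\Gamma'}\sqrt{x(p)}\Bigr|\le3\eta\sqrt\ell .
\]
\end{enumerate}
\end{definition}

The basic operation of the reduction is a \emph{sweep} of a path $p$ of $\Gamma$ with parameter $T'$.
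It starts a fresh scout with input $T'$ in each copy of $G$ along $p$.
One traversal of $\Gamma[G]$ crosses each of these copies once, so the scouts run side by side.
The sweep therefore takes $nT'$ traversals and returns one estimate for each edge of $p$.

Let $r_i=8(d^3+i)+1$, and let $r_\star=O(\log d)$ be the least odd integer with $e^{-r_\star/4}\le1/(400dM^2)$.
Put $\tau=tr_\star+2$ and $i_0=\log_2M$.
In Algorithm~\ref{alg:reduction}, an edge that lies on several paths of one stage uses the estimates from the first of them.

\begin{algorithm}[ht]
\caption{\textsc{A scout for $\Gamma[G]$ from an $(n,\Lambda,\beta)$-scout for $G$}}\label{alg:reduction}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Input:} $T$. Set $\eta=\Lambda/\sqrt T$, $i_1=\lfloor\log_4T\rfloor$, $y=0$, and $\Gamma^i=\Gamma$ for all $i>i_1$.
\item \textbf{Rough stages.} For $i=i_1,i_1-1,\dots,i_0$ (there are none if $i_1<i_0$):
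\begin{enumerate}[nosep]
\item Cover $\Gamma^{i+1}$ by $d$ of its paths. Sweep each $r_i$ times with parameter $T_i=\lceil T/4^i\rceil$.
\item For each edge $e$ of $\Gamma^{i+1}$, set $y_e$ to the median of its $r_i$ new estimates.
\item Let $\Gamma^i$ be the union of the paths $p\subseteq\Gamma^{i+1}$ that satisfy
$\sqrt{y(p)}\le\min_{p'\subseteq\Gamma^{i+1}}\sqrt{y(p')}+2^{i+1}\eta\sqrt\ell$.
\end{enumerate}
\item \textbf{Fine stage.} Give $(\Gamma^{i_0},y,\eta)$ to the estimator, and sweep each of its $t$ paths $r_\star$ times with parameter $T$.
For each swept edge, let $x_e$ be the median estimate, clipped so that $|\sqrt{x_e}-\sqrt{y_e}|\le M\eta$.
Pass these values to the estimator and obtain $\hat v$.
\item \textbf{Padding.} Sweep any path of $\Gamma^{i_0}$ once with parameter $2T-\sum_{i=i_0}^{i_1}dr_iT_i$. Output $\hat v$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
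There is a constant $\kappa$, depending only on $d$, such that the following holds.
If $\Gamma$ is an $(\ell,t)$-gadget and $G$ has an $(n,\Lambda,\beta)$-scout, then Algorithm~\ref{alg:reduction} is a $(\tau n,\,5\sqrt\ell\Lambda,\,\kappa\beta)$-scout for $\Gamma[G]$.
\end{theorem}

Over $K$ traversals, the leading term in the regret of a scout is $\rho\sqrt{n\Lambda^2vK}$.
One substitution multiplies $n\Lambda^2$ by $25\tau\ell$, whereas it can multiply the number of edges by $d\ell$.
The large constant $\rho$ does not change.

\subsection{From networks to maps}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Gamma$ be the $(\ell,t)$-gadget of Theorem~\ref{thm:gadget} below.
It is an edge-disjoint union of $d$ paths and has $\tau=O(\log^4d)$.
Fix $d$ so large that $25\tau\le d^\epsilon$.

For a single edge, the mean $\hat v$ of $T$ samples is a $(1,4,16)$-scout.
Indeed, if $v>0$ then $\E(\sqrt{\hat v}-\sqrt v)^2\le\E(\hat v-v)^2/v\le1/T$ and Markov's inequality applies, while $v=0$ forces $\hat v=0$.
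The network $G_0$ of two parallel edges is a $(1,t)$-gadget, since its estimator can read both edges.
Define $G_{k+1}=\Gamma[G_k]$.
By $D+1$ applications of Theorem~\ref{thm:reduction}, $G_D$ has a scout with
\[
n=\tau^{D+1},\qquad\Lambda^2=400(25\ell)^D,\qquad\beta=16\kappa^{D+1}.
\]
Let $D\ge0$ be least such that $W:=2d^D\ge W_0$.
Then $W\le dW_0$ and $D\le\log_2W_0$.

Connect $L$ copies of $G_D$ in series.
Every path has $H=L\ell^D$ edges, and by induction the network is an edge-disjoint union of $W$ paths.
So it has $WH$ edges and width $W$.
Every edge has a parallel twin, so every vertex other than the sink has out-degree $k$ with $2\le k\le W$.
Replace each such vertex by a balanced binary tree of $k-1$ states whose $k$ exits are the original outgoing edges.
This gives a map of width $W$ with $|A|=2$ and $|S||A|\ge WH$.

An original edge now corresponds to a sequence of at most $\nu=\lceil\log_2W\rceil$ actions.
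We report their total cost, divided by $\nu$, as the cost of that edge.
These reports lie in $[0,1]$ and are fresh samples from a fixed distribution for each edge.

Since $D\le\log_2W_0$, we can choose $C_\epsilon\ge d$ so that $\nu n\beta$ and the number of states per copy are both at most $W_0^{C_\epsilon}$.
We then choose $L$ so that $S_0\le|S|\le2S_0$.
If $K<n$, the regret is at most $n|S|\le|S|^2$.
Otherwise we run a scout with $T=\lceil K/n\rceil\le2K/n$ in each copy and stop after $K$ episodes, which cannot increase the expected regret.
The values $v_1,\dots,v_L$ of the copies sum to at most $\B/\nu$.
By the Cauchy--Schwarz inequality,
\[
\E[R_K]\le\nu\sum_{j=1}^Ln\bigl(\rho\Lambda\sqrt{v_jT}+\beta T^{1/4}\bigr)
\le\rho\sqrt{2\nu\,n\Lambda^2L\,\B K}+\nu n\beta LK^{1/4}.
\]
Here $n\Lambda^2L=400\tau(25\tau)^DH\le400\tau W^\epsilon|S||A|/W$, and $\nu n\beta L\le|S|^2$.
Since $\nu=O(W^\epsilon)$, the theorem follows after enlarging $C_\epsilon$.
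\end{proof}

\section{Regret analysis}\label{sec:analysis}

We derive Theorem~\ref{thm:reduction} from three lemmas, which are proved in Appendix~\ref{app:analysis}.
Let $c_e\in[0,\Lambda^2]$ be the least expected cost of a path through the copy of $G$ at edge $e$.
The value of $\Gamma[G]$ is then $v=\min_pc(p)$.
The first lemma reflects the fact that the rough stages are short, although they sweep $d$ paths each.

\begin{lemma}\label{lem:budget}
The padding parameter lies in $[T,2T]$.
Summed over all sweeps, the parameters $T'$ satisfy
\[
\sum T'=\tau T,\qquad\sum\sqrt{T'}\le2\tau\sqrt T,\qquad\sum T'^{1/4}\le\kappa_0T^{1/4},
\]
where $\kappa_0\ge1$ depends only on $d$.
\end{lemma}

The rough stages have two jobs.
They prepare the input of the estimator, and they keep long sweeps away from expensive paths.

\begin{lemma}\label{lem:rough}
With probability at least $0.99$, after the rough stages $\Gamma^{i_0}$ contains a path of cost $v$ and $|\sqrt{y_e}-\sqrt{c_e}|\le M\eta$ on $\Gamma^{i_0}$.
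Moreover, for each sweep, its random path $p$ and its parameter $T'$ satisfy
$T'\,\E(\sqrt{c(p)}-\sqrt v)^2\le(\rho\Lambda/4)^2$.
\end{lemma}

The fine stage has too few repetitions for a union bound over the edges.
Clipping limits the damage done by the edges whose medians fail.

\begin{lemma}\label{lem:fine}
With probability at least $0.9$, the output satisfies $|\sqrt{\hat v}-\sqrt v|\le5\eta\sqrt\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Lemma~\ref{lem:budget} gives the number of traversals, and Lemma~\ref{lem:fine} gives the accuracy.
For the regret, consider a sweep of $p$ with parameter $T'$, and let $\delta=\sqrt{c(p)}-\sqrt v\ge0$.
Its regret consists of the excess cost of $p$ and the regrets of the $\ell$ inner scouts.
Since $\sum_{e\in p}\sqrt{c_e}\le\sqrt\ell(\sqrt v+\delta)$, its expectation given the past is at most
\[
n\Bigl(T'(2\delta\sqrt v+\delta^2)+\rho\Lambda\sqrt{\ell T'}(\sqrt v+\delta)+\ell\beta T'^{1/4}\Bigr).
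\]
By Lemma~\ref{lem:rough} and $\Lambda^2\le\beta$, the unconditional expectation is at most
\[
n\Bigl(\tfrac32\rho\sqrt\ell\Lambda\sqrt{vT'}+\rho^2\ell\beta T'^{1/4}\Bigr).
\]
Summing by Lemma~\ref{lem:budget} gives at most $\tau n\bigl(3\rho\sqrt\ell\Lambda\sqrt{vT}+\kappa\beta T^{1/4}\bigr)$, where $\kappa=2^{d^3}\rho^2\kappa_0$.
Finally, paths of $\Gamma[G]$ have at most $\ell\Lambda^2$ edges, and $\kappa\beta\ge25\ell\Lambda^2$, as Definition~\ref{def:scout} requires.
\end{proof}

\section{A gadget from optimal stopping}\label{sec:gadget}

Let $b=2^{d^2}$, and let $\Gamma_1$ be a single edge.
The network $\Gamma_{j+1}$ has two parallel parts.
One is a chain of $b^j$ edges, called its \emph{lane}.
The other consists of $b$ copies of $\Gamma_j$ in series.
The lane of $\Gamma_1$ is its only edge.

\begin{theorem}\label{thm:gadget}
The network $\Gamma=\Gamma_d$ is an edge-disjoint union of $d$ paths.
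It is an $(\ell,t)$-gadget with $\ell=b^{d-1}$ and $2\le t=O(\log^3d)$.
\end{theorem}

The nested copies are the nodes of a complete $b$-ary tree with $d$ levels.
A \emph{branch} runs from the root to a leaf, and a \emph{cut} is a set of nodes that meets every branch exactly once.
The paths of $\Gamma$ are exactly the unions of the lanes of a cut.
Given edge weights, label each node $u$ with the average weight $X(u)$ of its lane.
Then the shortest path has weight $\ell V_0(\rt)$, where $V_0=X$ at the leaves and otherwise
\[
V_0(u)=\min\{X(u),C_0(u)\},\qquad C_0(u)=\frac1b\sum_{u'\text{ child of }u}V_0(u').
\]
This is optimal stopping along a random branch.
Reading labels at no more than $t$ nodes per branch takes only $t$ paths, however many nodes are read in total.

To see why few labels per branch can suffice, suppose that the labels are bits.
We then need the probability that a random branch contains a zero.
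For $d$ arbitrary events, approximating the probability of their union requires intersections of order about $\sqrt d$ \citep{linial90}.
In a tree, however, the conditional probability of a zero at the next step can be measured on \emph{siblings}, without reading the branch itself.
Once these probabilities add up to $\Theta(\log d)$, a zero has occurred with high probability.
Before that point, inclusion--exclusion of order $O(\log d)$ is accurate.

For real labels we apply this idea to Newton steps for a smoothed problem.
For $\mu>0$ let $\phi_\mu(x,z)=-\mu\log(e^{-x/\mu}+e^{-z/\mu})$, and define $V_\mu$ and $C_\mu$ as above with $\phi_\mu$ in place of the minimum.
We write $V^Y_\mu$ and $C^Y_\mu$ for the same quantities under known labels $Y$.
Set
\[
N=2^d,\qquad r=\lceil10\log d\rceil,\qquad\mu_i=2\Bigl(1-\frac1{10\log d}\Bigr)^i,
\]
and let $I=O(\log^2d)$ be the first index with $\mu_I\le d^{-17}$.
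A \emph{walk} from $w$ is a sequence $w=w_0,w_1,\dots$ in which each node is a uniformly random child of the previous one.
All random choices in Algorithm~\ref{alg:stop} are independent.
The algorithm defines tables on the whole tree, but evaluates only the entries reached by expanding the formula for its output.
This expansion ignores numerical values.
The set of labels read thus depends only on the random choices, and is known before any label is read.

\begin{algorithm}[ht]
\caption{\textsc{Optimal stopping with few looks}}\label{alg:stop}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Input:} labels $Y$. Set $\wt C_0=C^Y_{\mu_0}$.
\item In \emph{round} $i=0,\dots,I-1$, with $\mu=\mu_i$, define the following.
\begin{enumerate}[itemsep=2pt]
\item At a leaf, $\wt V(u)=X(u)$ and $\sigma(u)=1$. At an internal node,
\[
\wt V(u)=\phi_\mu\bigl(X(u),\wt C_i(u)\bigr),\qquad\sigma(u)=\bigl(1+e^{(X(u)-\wt C_i(u))/\mu}\bigr)^{-1}.
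\]
\item For each internal $u$, draw $N$ uniformly random children $u_1,\dots,u_N$, called \emph{probes}. Let
\[
\wt h(u)=\frac1N\sum_j\sigma(u_j),\qquad
\wt\Delta(u)=C^Y_\mu(u)-\wt C_i(u)+\frac1N\sum_j\bigl(\wt V(u_j)-V^Y_\mu(u_j)\bigr).
\]
\item For each internal $w$, each $k\ge0$ smaller than its distance to the leaves, and each $F\subseteq\{1,\dots,k\}$ with $|F|<r$, draw $N$ walks of $k$ steps from $w$. Let $Z_{k,F}(w)$ be the average over these walks of
\[
\chi_k\,\wt\Delta(w_k)\prod_{j\in F}\sigma(w_j),\qquad\text{where }\chi_k=\ind\Bigl\{\sum_{j=0}^{k-1}\wt h(w_j)\le1+2\log d\Bigr\}.
\]
\item Let $\wt C_{i+1}(w)=\wt C_i(w)+\sum_{k,F}(-1)^{|F|}Z_{k,F}(w)$.
\end{enumerate}
\item \textbf{Output:} $\min\{X(\rt),\wt C_I(\rt)\}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:stop}
Fix real labels $X,Y$ with $\|X-Y\|_\infty\le1$.
With probability at least $0.99$, Algorithm~\ref{alg:stop} reads at most $t=rI+1$ labels on every branch, and its output is within $d^{-16}$ of $V_0(\rt)$.
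\end{lemma}

Appendix~\ref{app:gadget} proves the lemma and then transfers it to the square-root scale, which gives Theorem~\ref{thm:gadget}.

\appendix

\section{Proofs for Section~\ref{sec:analysis}}\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:budget}}

For $i\le i_1$ we have $T_i\le2T/4^i$.
Hence, for large $d$,
\[
\sum_{i=i_0}^{i_1}dr_i\sqrt{T_i}\le d\sqrt{2T}\sum_{i\ge i_0}r_i2^{-i}=O(d^4/M)\sqrt T\le\sqrt T .
\]
Squaring gives $\sum_idr_iT_i\le T$, so the padding parameter lies in $[T,2T]$.
The fine stage has $tr_\star$ sweeps with parameter $T$.
Thus $\sum T'=\tau T$ and $\sum\sqrt{T'}\le(1+tr_\star+\sqrt2)\sqrt T\le2\tau\sqrt T$.
The last bound holds because $t\le d$ and $\sum_ir_i2^{-i/2}$ converges. \qed

\subsection{Proof of Lemma~\ref{lem:rough}}

Say that stage $i$ \emph{succeeds} if its medians satisfy $|\sqrt{y_e}-\sqrt{c_e}|\le2^i\eta$ on $\Gamma^{i+1}$.
We have $\Lambda/\sqrt{T_i}\le2^i\eta$.
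By Lemma~\ref{lem:median} and a union bound, stage $i$ fails, given the past, with probability at most $d\ell e^{-r_i/4}\le e^{-d^3-2i}$.
So all stages succeed with probability at least $0.99$.

Let $\delta_i=\max_{p\subseteq\Gamma^i}\sqrt{c(p)}-\sqrt v$.
We claim that if no stage with index at least $i$ fails, then $\Gamma^i$ contains a path of cost $v$ and
\begin{equation}\label{eq:delta}
\delta_i\le4\ell^{3/2}2^i\eta .
\end{equation}
For $i>i_1$ this holds because $\Gamma^i=\Gamma$ and $\sqrt{c_e}\le\Lambda\le2^i\eta$.
The same inequality shows that $y=0$ is accurate enough when there are no rough stages.

For $i\le i_1$ we use downward induction.
Put $a=2^i\eta\sqrt\ell$.
By \eqref{eq:root}, $|\sqrt{y(p)}-\sqrt{c(p)}|\le a$ for all paths of $\Gamma^{i+1}$.
So a path of cost $v$ passes the test, and every path that passes has $\sqrt{c(p)}\le\sqrt v+4a$.

The union $\Gamma^i$ may contain further paths.
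To handle them, give an edge $e$ from $u$ to $u'$ the reduced cost $c_e+J(u')-J(u)\ge0$, where $J$ is the $c$-distance to the sink in $\Gamma$.
Along any path $p$ the reduced costs sum to $c(p)-v$.
Thus every edge of $\Gamma^i$ has reduced cost at most $8a\sqrt v+16a^2$.
Every path of $\Gamma^i$ therefore has
\[
c(p)\le v+\ell(8a\sqrt v+16a^2)\le(\sqrt v+4\ell a)^2 .
\]
This proves the claim, and with it the first assertion of the lemma.

The subnetworks are nested.
So if the first failure occurs at stage $f\ge i$, then $\delta_i\le\delta_{f+1}$, and \eqref{eq:delta} applies to $\delta_{f+1}$.
Consequently
\[
\E\delta_i^2\le16\ell^3\eta^2\Bigl(4^i+\sum_{f\ge i}4^{f+1}e^{-d^3-2f}\Bigr)\le32\ell^34^i\eta^2 .
\]
A sweep of stage $i$ uses a path of $\Gamma^{i+1}$ and has $T'\le2T/4^i$.
Every other sweep uses a path of $\Gamma^{i_0}$ and has $T'\le2T$.
In both cases
$T'\,\E(\sqrt{c(p)}-\sqrt v)^2\le64M^2\ell^3\Lambda^2\le(\rho\Lambda/4)^2$,
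since $\ell\le2^{d^3}$ and $d$ is large. \qed

\subsection{Proof of Lemma~\ref{lem:fine}}

Condition on an outcome of the rough stages that satisfies the first assertion of Lemma~\ref{lem:rough}.
For the analysis, define $x_e$ also on the unswept edges of $\Gamma^{i_0}$, using $r_\star$ imaginary independent runs of the inner scout.
Whatever the random choices of the estimator, the $x_e$ are then independent with the same laws.
So $x$ is independent of these choices, and Definition~\ref{def:gadget}(ii) applies conditionally on $x$.

The clipping interval contains $\sqrt{c_e}$.
Hence clipping does not increase the error, and $|\sqrt{x_e}-\sqrt{c_e}|\le2M\eta$ always holds.
Call $e$ \emph{bad} if this error exceeds $\eta$.
By Lemma~\ref{lem:median}, the expected number of bad edges is at most $d\ell e^{-r_\star/4}\le\ell/(400M^2)$.
With probability at least $0.99$ there are at most $\ell/(4M^2)$ of them.
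In that case \eqref{eq:root} gives $|\sqrt{x(p)}-\sqrt{c(p)}|\le\eta\sqrt{2\ell}$ for every path of $\Gamma^{i_0}$.
Altogether, with probability at least $0.97$, the output has error at most $(3+\sqrt2)\eta\sqrt\ell\le5\eta\sqrt\ell$. \qed

\section{Proofs for Section~\ref{sec:gadget}}\label{app:gadget}

\subsection{Proof of Lemma~\ref{lem:stop}}

\paragraph{Smoothing.}
The function $\phi_\mu$ is $1$-Lipschitz in the maximum norm.
Hence $|V_\mu-V^Y_\mu|\le1$ and $|C_\mu-C^Y_\mu|\le1$.
Also,
\[
\phi_\mu(x,z)=\min_{s\in[0,1]}\{sx+(1-s)z-\mu\mathsf H(s)\},
\]
where $\mathsf H$ is the binary entropy.
At the minimizer, $-\partial_\mu V_\mu(u)=\mathsf H(s)+(1-s)(-\partial_\mu C_\mu(u))$.
Since $\mathsf H(s)+(1-s)\log j\le\log(j+1)$, induction gives $0\le-\partial_\mu V_\mu(u)\le\log j$ when the subtree of $u$ has $j$ levels.
Using continuity at $\mu=0$, we obtain
\begin{equation}\label{eq:temp}
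\|C_\mu-C_{\mu'}\|_\infty\le|\mu-\mu'|\log d\qquad(\mu,\mu'\ge0).
\end{equation}
We show that with high probability, for every $i\le I$,
\begin{equation}\label{eq:inv}
\|\wt C_i-C_{\mu_i}\|_\infty\le\mu_i/2 .
\end{equation}
This holds for $i=0$.
Fix a round $i<I$, write $\mu=\mu_i$, and condition on a table $\wt C_i$ that satisfies \eqref{eq:inv}.

\paragraph{The Newton step.}
Let $U=C_\mu-\wt C_i$ at internal nodes and $U=0$ at leaves.
At an internal node put $z=U/\mu\in[-\frac12,\frac12]$.
Then
\[
V_\mu-\wt V=-\mu\log\bigl(\sigma+(1-\sigma)e^{-z}\bigr)=U-\mu\log(1-\sigma+\sigma e^z).
\]
Moreover, $0\le\log(1-\sigma+\sigma e^z)-\sigma z\le\sigma(e^z-1-z)\le\sigma/4$.
So at every node, leaves included,
\[
V_\mu=\wt V+(1-\sigma)U-\gamma\qquad\text{with }0\le\gamma\le\mu\sigma/4 .
\]
For internal $u$, let $h(u)$ be the average of $\sigma$ over its children.
Let $\Delta(u)$ be the average of $\wt V$ over its children, minus $\wt C_i(u)$.
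Since $|\wt V-V_\mu|\le\mu/2$, we have $|\Delta|\le\mu$.
Averaging the last display over a random child $u'$ gives
\[
U(u)=\Delta(u)+\E\bigl[(1-\sigma(u'))U(u')-\gamma(u')\bigr].
\]
Unroll this along a walk from $w$, and write $\Pi_k=\prod_{j=1}^k(1-\sigma(w_j))$.
Sums over $k$ range as in the algorithm.
Since $\sum_k\Pi_k\sigma(w_{k+1})$ telescopes to at most $1$,
\begin{equation}\label{eq:newton}
\Bigl|U(w)-\sum_k\E[\Pi_k\Delta(w_k)]\Bigr|=\sum_k\E[\Pi_k\gamma(w_{k+1})]\le\mu/4 .
\end{equation}

\paragraph{Sampling errors.}
The quantities $\wt h(u)$ and $\wt\Delta(u)$ are unbiased for $h(u)$ and $\Delta(u)$.
Their random summands lie in $[0,1]$ and $[-2,2]$, respectively.
We require that at all internal nodes
\[
|\wt h-h|\le1/d,\qquad|\wt\Delta-\Delta|\le\mu/d^2 .
\]
Condition on probes for which this holds.
The summands of $Z_{k,F}(w)$ then lie in $[-2\mu,2\mu]$.
We further require every $Z_{k,F}(w)$ to be within $\mu d^{-r-2}$ of its conditional mean.

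As $\mu>d^{-17}$, Hoeffding's inequality shows that each requirement fails with probability at most $2\exp(-2^dd^{-O(\log d)})$.
There are at most $2^{d^3}$ nodes, $d^{r+1}$ pairs $(k,F)$ per node, and $I$ rounds.
So for large $d$ the total failure probability over all rounds is below $0.005$.
We assume from now on that the requirements hold.

\paragraph{Truncated inclusion--exclusion.}
Let $e_j$ be the $j$-th elementary symmetric polynomial in $\sigma(w_1),\dots,\sigma(w_k)$.
Define $\wt\Pi_k=\chi_k\sum_{j<r}(-1)^je_j$.
By Lemma~\ref{lem:bonf},
\[
|\Pi_k-\wt\Pi_k|\le(1-\chi_k)\Pi_k+\chi_ke_r .
\]
Let $H_k=\sum_{j<k}h(w_j)$.
For every $\lambda\ge-1$, the process
\[
e^{-\lambda H_k}\prod_{j=1}^k\bigl(1+\lambda\sigma(w_j)\bigr)
\]
is a nonnegative supermartingale starting at $1$, because $1+\lambda h\le e^{\lambda h}$.

If $\chi_k=0$ then $H_k\ge2\log d$, so $\lambda=-1$ gives $\E[(1-\chi_k)\Pi_k]\le d^{-2}$.
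If $\chi_k=1$ then $H_k\le2+2\log d$.
Since $2^re_r\le\prod_j(1+2\sigma(w_j))$, the choice $\lambda=2$ gives $\E[\chi_ke_r]\le2^{-r}e^4d^4\le d^{-2}$.
Therefore
\begin{equation}\label{eq:trunc}
\sum_k\bigl|\E[\Pi_k\Delta(w_k)]-\E[\wt\Pi_k\wt\Delta(w_k)]\bigr|\le d\Bigl(\frac\mu{d^2}+2\mu\cdot\frac2{d^2}\Bigr)=\frac{5\mu}d .
\end{equation}

\paragraph{Accuracy.}
The increment $\wt C_{i+1}(w)-\wt C_i(w)$ has conditional mean $\sum_k\E[\wt\Pi_k\wt\Delta(w_k)]$, and is within $\mu/d$ of it.
By \eqref{eq:newton} and \eqref{eq:trunc},
\[
\|\wt C_{i+1}-C_\mu\|_\infty\le\mu/4+6\mu/d\le\mu/3 .
\]
By \eqref{eq:temp}, moving to $\mu_{i+1}\ge0.9\mu$ adds at most $\mu/10$.
Since $\mu/3+\mu/10\le\mu_{i+1}/2$, this proves \eqref{eq:inv} for $i+1$.
Using \eqref{eq:temp} once more, the error of the output is at most $\mu_I(\frac12+\log d)\le d^{-16}$.

\paragraph{Labels read on a branch.}
A \emph{draw} is one choice of a random child, either as a probe or as a step of a walk.
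Call it \emph{used} if the expansion of the output reaches it.
An entry of $\wt C_{i+1}$ involves at most $d^{r+2}N(N+1)$ draws of round $i$, and at most as many entries of $\wt C_i$.
So at most $N^{3I}$ draws are used.
Reveal them in the order in which the expansion first reaches them.
Each is uniform over $b$ nodes given the earlier ones.
Hence two used draws select the same node with probability at most $N^{6I}/b=2^{6dI-d^2}\le0.005$.
Suppose that this does not happen.

The root and the selected nodes form a subtree that contains all nodes whose labels are read.
Let $u$ be selected in round $i$.
The expansion can pass from other nodes to $u$ only through the unique draw that selects $u$.
There are two cases.
\begin{itemize}[nosep]
\item The draw is a probe.
Then it requests $X(u)$ and, if $u$ is internal, $\wt C_i(u)$.
So any used draw that selects a child of $u$ belongs to a round before $i$.
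\item The draw is step $j$ of a walk with index set $F$.
Then $X(u)$ is read only if $j\in F$.
The other possible requests are $\wt C_i(u)$ and the entries $\wt h(u),\wt\Delta(u)$ of round $i$.
So a used draw that selects a child of $u$ is the next step of the same walk, or a probe of round $i$, or belongs to a round before $i$.
\end{itemize}
Thus the round never increases down a branch.
The nodes of one round on a branch are steps of at most one walk, followed by at most one probe.
At most $(r-1)+1$ of them are read.
Counting the root, at most $rI+1$ labels are read on the branch. \qed

\subsection{Proof of Theorem~\ref{thm:gadget}}

By induction, every path has $\ell=b^{d-1}$ edges, and $d\ell\le2^{d^3}$.
The $d$ levels of the tree are disjoint cuts, so $\Gamma$ is an edge-disjoint union of $d$ paths.
Also $2\le t\le d$ for large $d$.

\paragraph{Covering by paths.}
Identify a subnetwork $\Gamma'$ with the set of nodes whose lanes it contains.
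This set is a union of cuts.
Let $Z\subseteq\Gamma'$ be nonempty with at most one node on each branch, and let $P$ be the set of strict ancestors of nodes in $Z$.

Consider a node $u\notin P\cup Z$ whose parent is in $P$.
This parent is a strict ancestor of some $z\in Z$.
A cut in $\Gamma'$ through $z$ avoids all strict ancestors of $z$, so it contains a cut of the subtree of $u$.
Adding one such cut for every such $u$ extends $Z$ to a cut in $\Gamma'$.

Now take a subset of $\Gamma'$ with at most $k$ nodes per branch.
Split it into $k$ sets, according to how many strict ancestors a node has in the subset.
Each of these has at most one node per branch, so $k$ paths of $\Gamma'$ cover the subset.
The case $k=d$ gives Definition~\ref{def:gadget}(i).

\paragraph{Heavy edges.}
For part (ii), rescale so that $\eta=1$, and write $v(x)=\min_{p\subseteq\Gamma'}x(p)$.
Let $\alpha=\sqrt{v(y)/\ell}+M$, and call $e$ \emph{heavy} if $\sqrt{y_e}>2M\alpha$.
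Define $z_e=y_e$ on heavy edges and $z_e=x_e$ on the other edges of $\Gamma'$.

By \eqref{eq:root}, a shortest path $p$ for $x$ or for $z$ has $\sqrt{y(p)}\le\sqrt{v(y)}+2M\sqrt\ell\le2\alpha\sqrt\ell$.
It thus has at most $\ell/M^2$ heavy edges.
Applying \eqref{eq:root} to these two paths gives
\begin{equation}\label{eq:heavy}
\bigl|\sqrt{v(x)}-\sqrt{v(z)}\bigr|\le\sqrt\ell .
\end{equation}
In addition, $|z_e-y_e|\le M(4M\alpha+M)\le5M^2\alpha$ on all of $\Gamma'$.

\paragraph{The estimator.}
Extend both $y$ and $z$ to the edges outside $\Gamma'$ by the known weight $\alpha^2\ell$.
Since $v(z)\le\alpha^2\ell$, the shortest path of $\Gamma$ under $z$ has weight $v(z)$.
Run Algorithm~\ref{alg:stop}, taking $X$ and $Y$ to be the lane averages of $z$ and $y$ divided by $5M^2\alpha$.

The nodes to be read are known in advance, and labels outside $\Gamma'$ are known.
If at most $t$ nodes per branch are to be read, cover those in $\Gamma'$ by $t$ paths of $\Gamma'$.
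Let $\hat v$ be the positive part of $5M^2\alpha\ell$ times the output.
Otherwise choose any $t$ paths and set $\hat v=0$.

By Lemma~\ref{lem:stop} and $\alpha\le\sqrt{v(z)/\ell}+2M$, with probability at least $0.99$,
\[
|\hat v-v(z)|\le5M^2\alpha\ell d^{-16}\le\frac{\alpha\ell}{2M}\le\sqrt\ell\bigl(\sqrt{v(z)}+\sqrt\ell\bigr).
\]
Let $\delta=|\sqrt{\hat v}-\sqrt{v(z)}|$.
Then $|\hat v-v(z)|\ge\delta\max\{\delta,\sqrt{v(z)}\}\ge\frac\delta2(\delta+\sqrt{v(z)})$, which forces $\delta\le2\sqrt\ell$.
Together with \eqref{eq:heavy}, this is Definition~\ref{def:gadget}(ii). \qed

\section{Lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}.
Write $m=|S||A|$ for the number of edges, and note that $2\le W\le m$.

\subsection{Proof of part (i)}

\paragraph{Costs under which all paths tie.}
The convex hull of the path indicators is the set $\mathcal Q$ of nonnegative unit flows.
Let $q$ maximize $\sum_e\log q_e$ over $\mathcal Q$.
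All its coordinates are positive, so $q$ is in the relative interior, and $\sum_e(q'_e-q_e)/q_e=0$ for all $q'\in\mathcal Q$.
Applying this to a path, and then summing over $W$ covering paths, gives
\begin{equation}\label{eq:center}
\sum_{e\in p}\frac1{q_e}=m\quad\text{for every path }p,\qquad\sum_e\frac1{q_e}\le Wm .
\end{equation}
Set $\bar c_e=\B/(2mq_e)$.
Every path has $\bar c(p)=\B/2$, and $\B/(2m)\le\bar c_e\le\frac12$.

\paragraph{A random instance.}
Let $n_e=\lceil4\bar c_eK\rceil\le5\bar c_eK$, and draw independent $\theta_e\sim\mathcal N(0,1/n_e)$.
Given $\theta$, draw independent $G_{e,1},G_{e,2},\ldots\sim\mathcal N(\theta_e,1)$.
In each episode, edge $e$ is independently \emph{active} with probability $2\bar c_e$.
Its cost is $\ind\{G_{e,j}>0\}$ in its $j$-th active episode, and $0$ when it is inactive.

Given $\theta$, the costs are independent Bernoulli variables with means $c_e=2\bar c_e\Phi(\theta_e)\le2\bar c_e$, where $\Phi$ is the standard normal distribution function.
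Every state lies on a path, so $J^\star(s)\le\B$ for all $s$.

Let $\xi_e=\sqrt{2/\pi}\,\bar c_e\theta_e$.
Taylor's theorem gives $|c_e-\bar c_e-\xi_e|\le\bar c_e|\theta_e|^3$.
Hence
\begin{equation}\label{eq:taylor}
\sum_e\E|c_e-\bar c_e-\xi_e|\le\sum_e2\bar c_en_e^{-3/2}\le\frac{m^{3/2}}{\B K}\sqrt{\frac\B K}\le10^{-4}\sqrt{\frac{\B m}{WK}} .
\end{equation}

\paragraph{What the agent can learn.}
Let $\mathcal E$ be the event that every edge $e$ is active at most $n_e$ times.
By the Chernoff bound, its probability is at least $1-me^{-\B K/(3m)}\ge\frac12$.
Condition on an activity pattern in $\mathcal E$ and on the internal randomness of the agent.
Both are independent of $\theta$ and of the $G_{e,j}$.
Even with full information, the path $p_k$ is now a function of $G=(G_{e,j})_{e,\,j\le n_e}$.

The posterior means $\E[\theta_e\mid G]=\sum_{j\le n_e}G_{e,j}/(2n_e)$ are independent with laws $\mathcal N(0,1/(2n_e))$.
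So $\E[\xi\mid G]$ has the law of $\xi/\sqrt2$.
With $\Psi=\E\max_p\xi(p)=-\E\min_p\xi(p)$, it follows that
\begin{equation}\label{eq:posterior}
\E\Bigl[\xi(p_k)-\min_p\xi(p)\Bigr]\ge\bigl(1-1/\sqrt2\bigr)\Psi\ge0.29\,\Psi .
\end{equation}

\paragraph{Bounding $\Psi$.}
Let $\mathcal L$ be the space of vectors $u$ for which $(q_eu_e)_e$ has zero net flow at every state.
Its dimension is at least $m-|S|\ge m/2$.
For $u\in\mathcal C=\mathcal L\cap[-1,1]^m$, the vector $(q_e(1+u_e))_e$ lies in $\mathcal Q$.
Write $q_e\xi_e=w_e\zeta_e$ with independent standard normal $\zeta_e$.
Then
\[
\Psi\ge\E\max_{u\in\mathcal C}\sum_ew_e\zeta_eu_e,\qquad
w_e=\sqrt{\frac2\pi}\,\frac{q_e\bar c_e}{\sqrt{n_e}}\ge\frac14\sqrt{\frac{q_e\B}{mK}} .
\]
By \eqref{eq:center}, at most $m/10$ edges have $q_e<1/(10W)$.
All the others have $w_e\ge w:=\frac14\sqrt{\B/(10WmK)}$.
The expectation above is convex and even in each $w_e$, so it is nondecreasing in each $w_e\ge0$.
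Lower $w_e$ to $0$ on the exceptional edges and to $w$ on the others.
Lemma~\ref{lem:section} then gives
\[
\Psi\ge w\Bigl(\E\max_{u\in\mathcal C}\langle\zeta,u\rangle-\frac m{10}\sqrt{\frac2\pi}\Bigr)\ge w(0.19m-0.08m)\ge\frac1{127}\sqrt{\frac{\B m}{WK}} .
\]
All paths tie under $\bar c$, and $c(p_k)\ge\min_pc(p)$ also holds outside $\mathcal E$.
By \eqref{eq:taylor} and \eqref{eq:posterior}, the expected regret averaged over $\theta$ is at least
\[
\frac K2\Bigl(\frac{0.29}{127}-2\cdot10^{-4}\Bigr)\sqrt{\frac{\B m}{WK}}\ge10^{-3}\sqrt{\frac{\B mK}W}.
\]
Some value of $\theta$ attains at least this average. \qed

\subsection{Proof of parts (ii) and (iii)}

Order the edges by reachability.
By Dilworth's theorem there are $W$ edges no two of which lie on a common path.
Let $S'$ be the set of states from which the tail of one of them can be reached.
These $W$ edges leave $S'$, and no edge enters $S'$ from outside.
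So every path uses exactly one edge that leaves $S'$, and there are exactly $W$ such edges.
Place on them the bandit problem of Lemma~\ref{lem:bandit} with $a=\B/2$, and give all other edges cost zero.
Then $J^\star\le\B$, and the regret is at least $\frac1{16}\sqrt{\B WK/2}$.
This proves (ii).

For (iii), connect in series $H$ binary trees, each with $W$ exits that all lead to the root of the next tree (or to $g$).
On the exits of each tree, place an independent copy of the problem of Lemma~\ref{lem:bandit} with $a=\B/(2H)$, and give all other edges cost zero.
Again $J^\star\le\B$.
From the viewpoint of one tree, the others are independent randomness, so the lemma applies to each tree.
The total regret is at least $\frac H{16}\sqrt{\B WK/(2H)}\ge\frac1{32}\sqrt{\B|S||A|K}$. \qed

\section{General useful results}

\begin{lemma}\label{lem:median}
Suppose that each of an odd number $k$ of independent estimates lies in a given interval with probability at least $0.9$.
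Then their median lies outside it with probability at most $e^{-k/4}$.
\end{lemma}
\begin{proof}
At least half of the estimates would have to miss the interval.
By Hoeffding's inequality this has probability at most $e^{-2(0.4)^2k}$.
\end{proof}

\begin{lemma}[Bonferroni inequalities]\label{lem:bonf}
Let $\sigma_1,\dots,\sigma_k\in[0,1]$ have elementary symmetric polynomials $e_j$, with $e_0=1$ and $e_j=0$ for $j>k$.
Then $\bigl|\prod_j(1-\sigma_j)-\sum_{j<r}(-1)^je_j\bigr|\le e_r$ for all $r\ge1$.
\end{lemma}

\begin{lemma}\label{lem:section}
Let $\mathcal C$ be the intersection of $[-1,1]^m$ with a linear subspace of dimension $k$, and let $\zeta$ be a standard normal vector.
Then $\E\max_{u\in\mathcal C}\langle\zeta,u\rangle\ge0.38k$.
\end{lemma}
\begin{proof}
By \citet{vaaler79}, the $k$-dimensional volume of $\mathcal C$ is at least $2^k$.
Urysohn's inequality \citep[see][Chapter 1]{pisier89} states that, among convex bodies of a given volume, a Euclidean ball minimizes the expectation in question.
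The unit ball has volume at most $(2\pi e/k)^{k/2}$, so the relevant ball has radius at least $2\sqrt{k/(2\pi e)}$.
A standard normal vector in dimension $k$ has expected norm at least $\sqrt{2k/\pi}$.
The product is $2k/(\pi\sqrt e)\ge0.38k$.
\end{proof}

\begin{lemma}[{\citealp[Theorem D.2]{cohen21}}]\label{lem:bandit}
Let $W\ge2$, $0<a\le\frac12$ and $0<\varepsilon<\frac18$.
Consider $W$ arms with Bernoulli costs, where a uniformly random arm has mean $a$ and the others have mean $a+\varepsilon$.
In $K$ rounds, every learner has expected regret at least $\varepsilon K\bigl(\frac12-\varepsilon\sqrt{K/(Wa)}\bigr)$.
\end{lemma}

We use this lemma with $K\ge4W/a$ and $\varepsilon=\frac14\sqrt{aW/K}\le a/8$.
All means are then at most $2a$, and the bound equals $\frac1{16}\sqrt{aWK}$.

\end{document}
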